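# A Graphical Criterion for the Efficiency of Half-Trek Estimators in Linear Structural Equation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural equation model with latent confounding, the half-trek criterion (HTC) turns a choice of witness sets into a closed-form estimator of the structural coefficients. Mareis, Sturma and Drton derived the influence function of this estimator and asked for which graphs it is efficient. We answer this question for the full coefficient matrix, in directed mixed graphs with or without cycles. At Gaussian distributions, the estimator attains the semiparametric efficiency bound either at every non-degenerate parameter or at almost none, and a graphical criterion decides which. At most one choice of witness sets meets the criterion. We find it, or rule it out, in polynomial time. One additional condition on four nodes characterizes optimality among covariance-based estimators under every error distribution. Against all regular estimators, no graph with a directed edge gives efficiency under every error distribution.

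## 1. Introduction

A linear structural equation model (SEM) attaches to a directed mixed graph $G=(V,D,B)$ the equations

$$
X_v=\sum_{p\in\mathrm{pa}(v)}\beta_{pv}X_p+\varepsilon_v,\qquad v\in V,
$$

where the bidirected edges mark errors that may share a latent cause. A graph that identifies $\beta$ often does so in several ways, and the resulting estimators differ in precision. This paper determines when an estimator obtained from the half-trek criterion (HTC) cannot be improved.

**The half-trek estimator.** The HTC of Foygel et al. (2012) assigns to each node $v$ a witness set $Y_v$. Each witness supplies one instrument for the equation of $v$, either an observed variable or the residual of an equation solved earlier. Estimation thus reduces to a sequence of linear systems. The main theorem of Mareis et al. (2026) gives the influence function $\phi_{\beta_v}=A_v^{-1}R_v$ of this estimator, in a semiparametric model that restricts the errors by marginal independences.

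**The efficiency gap.** That theorem provides one influence function among many. Mareis et al. (2026) point out that it need not be the efficient one, and their simulations show that the witness sets matter. They pose two problems: to characterize the graphs on which an HTC estimator is efficient, and to select good witness sets in polynomial time. Counting instruments does not settle the first problem. Least squares can be efficient on a heavily overidentified acyclic digraph. Conversely, a constraint that involves no structural coefficient can make the only available instrument inefficient (Example 3).

**Efficient estimation of structural coefficients.** The optimal use of moment restrictions is due to Hansen (1982) and Chamberlain (1987). Breusch et al. (1999) give a matrix condition under which some restrictions can be dropped at a given distribution. For simultaneous equations with covariance restrictions, efficient system estimators were developed by Hausman et al. (1987) and Arellano (1989). Classical cases in which equationwise estimation loses nothing include identical regressors (Zellner, 1962) and exact identification (Zellner and Theil, 1962).

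On mixed graphs, the Gaussian likelihood is usually maximized iteratively (Drton et al., 2009, 2019). For bidirected graphs, Drton and Richardson (2008) identify maximum likelihood estimates that equal their empirical counterparts. Henckel et al. (2022, 2024) give graphical variance comparisons among adjustment sets and among conditional instrumental sets. Mareis and Drton (2026) study efficiency in the linear front-door model, and Phung and Shpitser (2026) study tangent spaces of models defined by independences.

The closest optimality result is that of Guo and Perković (2022). They assume that there is no latent confounding, allow the acyclic graph to be only partly known, and prove that recursive least squares is optimal among estimators based on the sample covariance. Section 5.1 uses their notion of optimality.

**Contributions.** Our results concern the joint estimator of $\beta$ and allow directed cycles.

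1. **Efficiency criterion.** A graph search divides the pairs of non-sibling nodes into *essential* and *redundant* pairs. The HTC influence function is efficient at Gaussian distributions if and only if the estimator uses exactly the essential pairs and no redundant pair *interferes* with one of them (Theorem 8).
2. **Witness selection.** An efficient choice of witness sets is unique, and it can be found or ruled out in time $O(|V|^5)$ (Corollary 9). The resulting estimator gives the Gaussian maximum likelihood estimate of $\beta$ in closed form (Corollary 10).
3. **Non-Gaussian errors.** We characterize the HTC estimators that are optimal among covariance-based estimators at every distribution in the model (Theorem 12). If $D\neq\emptyset$, no HTC estimator attains the full semiparametric bound at every distribution (Proposition 13).

We do not characterize efficiency for a single node when the other nodes may be estimated inefficiently or be unidentified. Proposition 14 shows that this variant contains the generic matrix completion problem in every rank.

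**Organisation.** Section 2 fixes the model and recalls the HTC influence function. Section 3 states the criterion and its consequences, and Section 4 applies it to examples. Section 5 treats non-Gaussian errors and single nodes. Appendix A lists the regularity conditions, and Appendix B contains the proofs.

## 2. HTC Identification and Estimation

### 2.1 Directed Mixed Graphs and Open Pairs

Let $G=(V,D,B)$ be a finite graph with directed edges $D$, bidirected edges $B$ and no self-loops. We write $\mathrm{pa}(v)$, $\mathrm{ch}(v)$ and $\mathrm{sib}(v)$ for parents, children and siblings. For $U\subseteq V$, the ancestors $\mathrm{an}(U)$ and descendants $\mathrm{de}(U)$ include $U$, whereas $\mathrm{sib}(U)$ consists of the nodes outside $U$ with a sibling in $U$. Two sets are *unlinked* if they are disjoint and no bidirected edge joins them.

A *half-trek* from $y$ to $p$ is a directed path from $y$ to $p$, or an edge $y\leftrightarrow k$ followed by a directed path from $k$ to $p$. Paths may have length zero. The nodes of the directed path form the *right side* of the half-trek. Put

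$$
\mathrm{ex}(v)=V\setminus\mathrm{de}\bigl(\{v\}\cup\mathrm{sib}(v)\bigr),\qquad
\mathrm{htr}(v)=V\setminus\bigl(\mathrm{ex}(v)\cup\{v\}\cup\mathrm{sib}(v)\bigr).
$$

The set $\mathrm{ex}(v)$ contains all ancestors of its elements.

An *open pair* is a set $\{u,w\}\notin B$ of two distinct nodes, and $O$ is the set of open pairs. An open pair is

- *two-sided* if $u\in\mathrm{htr}(w)$ and $w\in\mathrm{htr}(u)$,
- *one-sided with head $w$* if $u\in\mathrm{ex}(w)$ and $w\in\mathrm{htr}(u)$,
- *null* if $u\in\mathrm{ex}(w)$ and $w\in\mathrm{ex}(u)$.

Whenever a one-sided pair is written with the letters $\{u,w\}$, its head is $w$.

### 2.2 The Semiparametric Model

We work in the model of Mareis et al. (2026).

**Definition 1 (Linear model).** The model $\mathcal M_G$ consists of the laws of $X=(I-\beta)^{-\top}\varepsilon$, where $\beta$ is supported on $D$ and $I-\beta$ is invertible. The error vector has mean zero, finite fourth moments and positive definite covariance $\Omega$. It satisfies the *connected set Markov property*: $\varepsilon_U$ is independent of $\varepsilon_{V\setminus(U\cup\mathrm{sib}(U))}$ whenever $U$ is connected in $(V,B)$.

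Write $L=(I-\beta)^{-1}$, so that $X_p=\sum_k L_{kp}\varepsilon_k$ and $L_{kp}=0$ unless $k\in\mathrm{an}(p)$. Let $\Theta$ be the set of all $\theta=(\beta,\Omega)$ with $\beta$ as above and $\Omega$ positive definite and zero at the open pairs. It is an open subset of $\mathbb R^{|D|+|B|+|V|}$. Each $\theta$ determines the covariance matrix $\Sigma(\theta)=L^\top\Omega L$ and a Gaussian law $P_\theta\in\mathcal M_G$.

The *tangent space* at a law in $\mathcal M_G$ is the closed linear span of the scores of the submodels through it (Appendix A). An influence function is *efficient* if its components lie in the tangent space. Its covariance matrix is then the lower bound for all regular estimators (van der Vaart, 1998, §25.3).

### 2.3 Witness Families and Instruments

**Definition 2 (Witness family).** A *witness family* is a collection $\mathcal Y=(Y_v)_{v\in V}$ with the following properties.

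1. For each $v$, we have $|Y_v|=|\mathrm{pa}(v)|$ and $Y_v\cap(\{v\}\cup\mathrm{sib}(v))=\emptyset$.
2. For each $v$, half-treks with disjoint right sides match $Y_v$ to $\mathrm{pa}(v)$.
3. There is a total order $\prec$ with $y\prec v$ whenever $y\in Y_v\cap\mathrm{htr}(v)$.

A witness $y\in Y_v$ is *internal* if $y\in\mathrm{htr}(v)$, and its instrument is then $Z_y=\varepsilon_y$. Otherwise it is *external*, and $Z_y=X_y$. The HTC estimator solves the sample versions of $\mathrm E[Z_{Y_v}\varepsilon_v]=0$ in the order $\prec$.

Let $A_v=\mathrm E[Z_{Y_v}X_{\mathrm{pa}(v)}^\top]$, and let $\Theta_{\mathcal Y}$ be the set of parameters at which all $A_v$ are invertible. This set is open, and its complement in $\Theta$ has measure zero (Foygel et al., 2012, Lemma 2). By Mareis et al. (2026, Theorem 7 and Proposition 9), at every law with parameter in $\Theta_{\mathcal Y}$ the estimator has the influence function

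$$
\phi_{\beta_v}=A_v^{-1}(R_{y,v})_{y\in Y_v},\qquad
R_{y,v}=\begin{cases}
X_y\varepsilon_v,& y\text{ external},\\
\varepsilon_y\varepsilon_v-\sum_{q\in\mathrm{pa}(y)}\mathrm E[X_q\varepsilon_v]\,\phi_{\beta_{qy}},& y\text{ internal}.
\end{cases}
\tag{1}
$$

We stack these functions into $\phi_\beta$.

The *moment* of an open pair $e=\{u,w\}$ is $m_e=X_u\varepsilon_w$ if $e$ is one-sided, and $m_e=\varepsilon_u\varepsilon_w$ otherwise. The *witness pairs* of $\mathcal Y$ are the pairs $\{y,v\}$ with $y\in Y_v$.

A witness $y$ has a half-trek to a parent of $v$, so $v\in\mathrm{htr}(y)$. Internal witnesses therefore give two-sided pairs, and external witnesses give one-sided pairs with head $v$. In both cases $Z_y\varepsilon_v=m_{\{y,v\}}$. The order $\prec$ prevents a two-sided pair from being used by both of its nodes, so there are exactly $|D|$ witness pairs. By induction in (1), the components of $\phi_\beta$ span

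$$
F=\mathrm{span}\{m_f: f\text{ a witness pair}\}.
$$

## 3. Efficiency of the Influence Function

In this section all expectations and projections refer to a Gaussian law $P_\theta$. With $\eta=\Omega^{-1}\varepsilon$, the Gaussian score for the edge $p\to v$ is $s_{pv}=X_p\eta_v-L_{vp}$. Define

$$
N=\mathrm{span}\{\varepsilon_u\varepsilon_w:\{u,w\}\in O\},\qquad
\mathcal S=\{\psi\in N:\mathrm E[\psi s_{pv}]=0\text{ for all }p\to v\}.
$$

Every moment $m_e$ lies in $N$, and $\mathcal S$ is the space of overidentifying restrictions. We write $q[u,w]$ for the coefficient of $\varepsilon_u\varepsilon_w$ in $q\in N$, and $\tilde s_{pv}$ for the orthogonal projection of $s_{pv}$ onto $N$. The first lemma is the usual projection argument for moment restrictions, carried out in $\mathcal M_G$.

**Lemma 3 (Efficiency at a Gaussian law).**

(i) For any graph and any $\theta\in\Theta$, an element of $N$ lies in the tangent space at $P_\theta$ if and only if it is orthogonal to $\mathcal S$. It is then a linear combination of the Gaussian scores for $\beta$ and $\Omega$.

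(ii) For $\theta\in\Theta_{\mathcal Y}$, we have $\dim F=|D|$ and $\dim\mathcal S=|O|-|D|$. The efficient influence function is $\phi_\beta$ minus its projection onto $\mathcal S$. Moreover,

$$
\phi_\beta\text{ is efficient}\iff F\perp\mathcal S\iff \tilde s_{pv}\in F\text{ for all }p\to v.
$$

These conditions involve the parameters. Our task is to read them off the graph.

### 3.1 Redundant and Essential Pairs

**Definition 4 (Redundant pair).** Let $e=\{u,w\}$ be an open pair and $K=\mathrm{an}(\{u,w\})$. Its *seeds* are

$$
U_0=\begin{cases}\{u\}\cup(\mathrm{ch}(u)\cap K),& e\text{ one-sided},\\ \{u\},&\text{otherwise},\end{cases}
\qquad W_0=\{w\}.
$$

Its *sides* $U$ and $W$ are the sets of nodes joined to $U_0$ and to $W_0$, respectively, by a bidirected path inside $K$.

A one-sided pair is *redundant* if $w\notin\mathrm{an}(U)$. A two-sided or null pair is *redundant* if $w\notin\mathrm{an}(U)$ and $u\notin\mathrm{an}(W)$. All other open pairs are *essential*.

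The sides of a redundant pair are unlinked. The idea of searching bidirected paths among the ancestors of two nodes is familiar from inducing paths (Richardson and Spirtes, 2002).

**Definition 5 (Interference).** Let $e=\{u,w\}$ be redundant. The side $U$

- *sees* $\varepsilon_k$ if $k\in U_0\cup\mathrm{sib}(U)$,
- *sees* $X_k$ if $k=u$ or $k\in\mathrm{de}\bigl((\mathrm{ch}(u)\setminus U_0)\cup\mathrm{sib}(U)\bigr)$.

The same definition, with $w$ and $W_0$, applies to $W$. The pair $e$ *interferes* with an open pair $f$ if $U$ sees one of the two factors of $m_f$ and $W$ sees the other.

Every redundant pair interferes with itself.

Let $\alpha\in\mathbb R^V$ agree with row $u$ of $I-\beta$ on $U_0$ and vanish elsewhere. For a redundant pair $e$, put

$$
a=\alpha_U^\top\Omega_{UU}^{-1}\varepsilon_U,\qquad b=(\Omega_{WW}^{-1}\varepsilon_W)_w,\qquad \psi_e=ab.
\tag{2}
$$

For a rational function of $\theta$, the symbol $\not\equiv0$ means that it is not identically zero. It is then nonzero almost everywhere.

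**Lemma 6 (Redundant pairs give restrictions).** Let $e=\{u,w\}$ be redundant.

(i) We have $\psi_e\in\mathcal S$ for every $\theta$, and $\psi_e=\varepsilon_u\varepsilon_w$ at $\theta=(0,I)$.

(ii) For all $i\in U$ and $j\in W$, we have $\psi_e[i,j]\not\equiv0$.

(iii) For an open pair $f$, we have $\mathrm E[\psi_em_f]\not\equiv0$ if and only if $e$ interferes with $f$.

The next lemma is the main step. It shows that an efficient estimator cannot omit an essential pair. For an open pair $e=\{u,w\}$, define a linear functional on $N$ by

$$
\ell_e(q)=\begin{cases}
q[u,w]-\sum_{c\in\mathrm{ch}(u)\cap\mathrm{ex}(w)}\beta_{uc}\,q[c,w],& e\text{ one-sided},\\
q[u,w],&\text{otherwise}.
\end{cases}
$$

**Lemma 7 (Essential pairs enter the projected scores).** Suppose that $\beta$ is positive on $D$ and has spectral radius less than one. If $e$ is essential, there are an edge $p\to v$ and a matrix $\Omega$ with $(\beta,\Omega)\in\Theta$ such that $\ell_e(\tilde s_{pv})\neq0$.

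The proof uses very sparse matrices $\Omega$, at which $\beta$ may be unidentified. This is harmless, because the projected scores are defined on all of $\Theta$.

### 3.2 The Efficiency Criterion

**Theorem 8 (Efficiency of the HTC influence function).** Let $\mathcal Y$ be a witness family of a directed mixed graph $G$. The following statements are equivalent.

(a) The function $\phi_\beta$ is the efficient influence function for $\beta$ in $\mathcal M_G$ at $P_\theta$ for every $\theta\in\Theta_{\mathcal Y}$.

(b) The same holds for all $\theta$ in a subset of $\Theta_{\mathcal Y}$ of positive Lebesgue measure.

(c) The witness pairs of $\mathcal Y$ are exactly the essential pairs, and no redundant pair interferes with an essential pair.

### 3.3 Witness Selection and Maximum Likelihood

Definitions 4 and 5 do not refer to a witness family. Theorem 8 therefore also classifies graphs.

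**Corollary 9 (Graphs with an efficient HTC estimator).** A directed mixed graph has a witness family satisfying Theorem 8(a) if and only if

1. it has exactly $|D|$ essential pairs,
2. no redundant pair interferes with an essential pair, and
3. it has a witness family that uses only essential pairs.

In that case the family is unique. The conditions can be checked, and the family constructed, in time $O(|V|^5)$. If they fail, then for almost every $\theta$ no HTC estimator of $\beta$ is efficient at $P_\theta$.

When the criterion holds, the agreement with maximum likelihood is exact in finite samples.

**Corollary 10 (Closed-form maximum likelihood).** Let $\mathcal Y$ satisfy Theorem 8(c). Consider any sample for which the empirical matrices $\hat A_v$ are invertible. If $(\hat\beta,\hat\Omega)\in\Theta_{\mathcal Y}$ is a stationary point of the Gaussian log-likelihood, then $\hat\beta$ is the HTC estimate.

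**Remark 11 (Selection without efficiency).** On general graphs, minimizing the determinant of the asymptotic covariance over witness sets is NP-hard, even when $\theta$ is known. Given a rational $m\times k$ matrix $M$ of rank $k$, take the edges $z_i\leftrightarrow p_j$, $p_j\leftrightarrow v$ and $p_j\to v$ for $i\le m$ and $j\le k$. Let $\Omega_{zz}=I$, $\Omega_{zp}=M$, $\Omega_{pv}=0$, $\Omega_{vv}=1$ and $\Omega_{pp}=(1+\mathrm{tr}\,M^\top M)I$.

The witness sets for $v$ are the $k$-subsets $Y$ of $\{z_1,\dots,z_m\}$, and (1) gives the covariance $M_Y^{-1}M_Y^{-\top}$. Minimizing its determinant means finding a $k\times k$ minor of $M$ of largest absolute value, which is NP-hard (see Di Summa et al., 2015).

## 4. Examples

**Example 1 (Classical cases).** If $|O|=|D|$, then $\mathcal S=\{0\}$ and any HTC estimator is efficient at Gaussian laws. This covers the single-instrument graph and the cyclic graph in Figure 4 of Mareis et al. (2026).

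If $G$ is acyclic and $B=\emptyset$, the essential pairs are the pairs joined by an edge. Consider a redundant pair $\{u,w\}$ and a moment $X_p\varepsilon_v$ with $p\to v$. If $U$ sees $\varepsilon_v$, then $W$ cannot see $X_p$, because $w\notin\mathrm{an}(U)$. If $W$ sees $\varepsilon_v$, then $v=w$ and $p\in K\setminus\{u\}$, so $U$ cannot see $X_p$. The unique efficient family is therefore $Y_v=\mathrm{pa}(v)$, which gives least squares.

**Example 2 (Too many essential pairs).** The graph $1\to3\to4$, $2\to3\leftrightarrow4$ has three directed edges and the four essential pairs $\{1,3\}$, $\{2,3\}$, $\{1,4\}$, $\{2,4\}$. This recovers the inefficiency noted by Mareis et al. (2026).

Their simulation graph has the edges $1\to2\to4$ and $1\to5\leftarrow3$, and bidirected edges from $1$ to $3$, $4$ and $5$. Of its seven open pairs, only $\{2,3\}$ and $\{2,5\}$ are redundant. With five essential pairs and four directed edges, it has no efficient HTC estimator of $\beta$.

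**Example 3 (Interference).** Take $2\to3$ and $4\leftrightarrow1\leftrightarrow2\leftrightarrow3$. The only essential pair is $\{1,3\}$, and $Y_3=\{1\}$ is the only possible witness set. Conditions 1 and 3 of Corollary 9 hold. However, the redundant pair $\{2,4\}$ interferes with $\{1,3\}$, since the side $\{2\}$ sees $\varepsilon_3$ and the side $\{4\}$ sees $X_1$. The restriction $\mathrm E[X_2X_4]=0$ does not involve $\beta_{23}$, but it can be used to reduce the variance.

**Example 4 (Choosing an internal witness).** Take $1\to2\to3$, $1\to4$, $1\leftrightarrow3$ and $2\leftrightarrow4$. After $Y_2=Y_4=\{1\}$, either $2$ or $4$ can serve as an internal witness for $3$. The only redundant pair is $\{3,4\}$, with sides $\{1,3\}$ and $\{2,4\}$. They see only $\varepsilon_3,X_3$ and $\varepsilon_4,X_4$, respectively, so no essential pair is interfered with. Thus $Y_3=\{2\}$ gives an efficient estimator and $Y_3=\{4\}$ does not.

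**Example 5 (Supply and demand).** Take $1\to3$, $2\to4$, $3\rightleftarrows4$ and $3\leftrightarrow4$. The only redundant pair is $\{1,2\}$, and its sides see neither $\varepsilon_3$ nor $\varepsilon_4$. Hence $Y_3=Y_4=\{1,2\}$ is efficient. Deleting $3\leftrightarrow4$ creates a fifth essential pair, and then no HTC estimator is efficient.

## 5. Non-Gaussian Errors and Single Nodes

### 5.1 Covariance-Based Estimators

Let $\hat\Sigma=n^{-1}\sum_iX^{(i)}X^{(i)\top}$. A *covariance-based estimator* at $\theta$ has the form $g(\hat\Sigma)$, where $g$ is differentiable at $\Sigma(\theta)$ and $g(\Sigma(\theta'))=\beta'$ for all $\theta'=(\beta',\Omega')$ near $\theta$. HTC estimators are of this form. We call such an estimator *covariance-optimal* at a law in $\mathcal M_G$ if its asymptotic covariance is the smallest in this class, in the Loewner order.

We say that $\varepsilon_k\varepsilon_v$ *occurs* in $m_f$ if $f=\{k,v\}$ is not one-sided, or if $f=\{y,v\}$ is one-sided with head $v$ and $k\in\mathrm{an}(y)$.

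**Theorem 12 (Optimality for all error distributions).** The HTC estimator of $\mathcal Y$ is covariance-optimal at every law in $\mathcal M_G$ with parameter in $\Theta_{\mathcal Y}$ if and only if Theorem 8(c) and the following condition hold.

(d) No set $\{i,j,k,v\}$ is connected in $(V,B)$ when $i$ and $j$ lie on opposite sides of a redundant pair and $\varepsilon_k\varepsilon_v$ occurs in the moment of an essential pair.

A set violating (d) must have four distinct nodes. Condition (d) is therefore automatic if every connected component of $(V,B)$ has at most three nodes, as in Examples 4 and 5. For acyclic graphs with $B=\emptyset$, we recover the known-graph case of the result of Guo and Perković (2022). In general, (d) is a further restriction.

**Example 6.** Take five nodes with the directed edges $1\to2$, $1\to3$ and $2\to3$. Let all pairs be siblings except $\{1,3\}$, $\{2,3\}$, $\{2,4\}$ and $\{3,5\}$. Only $\{3,5\}$ is redundant, with sides $\{1,2,5\}$ and $\{3\}$. Neither side sees $X_1$, $X_2$ or $\varepsilon_2$. Hence the family $Y_2=\{4\}$, $Y_3=\{1,2\}$ is efficient at Gaussian laws. The path $2\leftrightarrow5\leftrightarrow4\leftrightarrow3$ violates (d).

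### 5.2 All Regular Estimators

Under non-Gaussian errors, nonlinear functions of the residuals carry further information, as in adaptive regression (Bickel, 1982). No graph avoids this.

**Proposition 13 (No efficiency at all laws).** Suppose that $D\neq\emptyset$, and let $\mathcal Y$ be a witness family. For every $\theta\in\Theta_{\mathcal Y}$, there is a law in $\mathcal M_G$ with parameter $\theta$ at which $\phi_\beta$ is not efficient.

The proof shows that efficiency can fail at any node that has parents and only external witnesses. This qualifies the statement in the conclusion of Mareis et al. (2026) that the single-instrument estimator is efficient. It is efficient at Gaussian laws, and it is always covariance-optimal, but it is not efficient throughout $\mathcal M_G$.

### 5.3 Single Nodes

Call a simple undirected graph $H$ *$r$-independent* if, for almost all vectors $x_i\in\mathbb R^r$ placed at its vertices, the only edge weights $\sigma_{ij}=\sigma_{ji}$ with $\sum_j\sigma_{ij}x_j=0$ for all $i$ are zero. This is independence for generic completion of Gram matrices of rank $r$ (Singer and Cucuringu, 2010). We know of no combinatorial test for it that covers all ranks.

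**Proposition 14 (Single nodes and matrix completion).** Given $H$ and $r$, one can construct an acyclic mixed graph on $|V(H)|+r+3$ nodes with the following property. It has a node $v$ with a single parent and a unique, external witness, and $\phi_{\beta_v}$ is efficient at almost every Gaussian law if and only if $H$ is $r$-independent.

## 6. Conclusion

Theorem 8 determines when the HTC influence function for $\beta$ is the efficient one at Gaussian laws. Theorem 12 and Proposition 13 settle the corresponding questions over all error distributions. The criteria depend only on the graph, so they can be checked before any data are collected. They either single out the best witness sets or show that a system estimator can do better than every HTC estimator.

Two questions remain. The first is to characterize single-node efficiency on useful subclasses of graphs, given the obstacle in Proposition 14. The second is to bound the loss of the best HTC estimator when the criterion fails.

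## References

M. Arellano. On the efficient estimation of simultaneous equations with covariance restrictions. *Journal of Econometrics*, 42:247–265, 1989.

P. J. Bickel. On adaptive estimation. *Annals of Statistics*, 10:647–671, 1982.

T. Breusch, H. Qian, P. Schmidt and D. Wyhowski. Redundancy of moment conditions. *Journal of Econometrics*, 91:89–111, 1999.

G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334, 1987.

M. Di Summa, F. Eisenbrand, Y. Faenza and C. Moldenhauer. On largest volume simplices and sub-determinants. In *Proceedings of SODA*, 2015.

M. Drton, M. Eichler and T. S. Richardson. Computing maximum likelihood estimates in recursive linear models with correlated errors. *Journal of Machine Learning Research*, 10:2329–2348, 2009.

M. Drton, C. Fox and Y. S. Wang. Computation of maximum likelihood estimates in cyclic structural equation models. *Annals of Statistics*, 47:663–690, 2019.

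M. Drton and T. S. Richardson. Graphical methods for efficient likelihood inference in Gaussian covariance models. *Journal of Machine Learning Research*, 9:893–914, 2008.

R. Foygel, J. Draisma and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40:1682–1713, 2012.

F. R. Guo and E. Perković. Efficient least squares for estimating total effects under linearity and causal sufficiency. *Journal of Machine Learning Research*, 23, 2022. arXiv:2008.03481.

L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 50:1029–1054, 1982.

J. A. Hausman, W. K. Newey and W. E. Taylor. Efficient estimation and identification of simultaneous equation models with covariance restrictions. *Econometrica*, 55:849–874, 1987.

L. Henckel, M. Buttenschoen and M. H. Maathuis. Graphical tools for selecting conditional instrumental sets. *Biometrika*, 111:771–788, 2024.

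L. Henckel, E. Perković and M. H. Maathuis. Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B*, 84:579–599, 2022.

L. Mareis and M. Drton. Cost-aware optimized front-door experimental design. arXiv:2603.22024, 2026.

L. Mareis, N. Sturma and M. Drton. Semiparametric inference for half-trek estimators in linear structural equation models. arXiv:2606.26931, 2026.

T. Phung and I. Shpitser. A characterization of the orthocomplement of the tangent space of semiparametric Markov models. arXiv:2607.23439, 2026.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM Journal on Matrix Analysis and Applications*, 31:1621–1641, 2010.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

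A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368, 1962.

A. Zellner and H. Theil. Three-stage least squares: simultaneous estimation of simultaneous equations. *Econometrica*, 30:54–78, 1962.

## Appendix A. Assumptions

A *submodel* is a path $\gamma\mapsto P_\gamma$ in $\mathcal M_G$, with coefficient matrices $\beta_\gamma$, that satisfies three conditions.

1. The path is differentiable in quadratic mean at $\gamma=0$, with score $S$.
2. The curve $\beta_\gamma$ is differentiable at $\gamma=0$.
3. The fourth moments of $P_\gamma$ are bounded near $\gamma=0$.

The third condition justifies differentiating second moments. More generally, if $\mathrm E_\gamma[h^2]$ is bounded near zero, then

$$
\frac{d}{d\gamma}\Big|_{\gamma=0}\mathrm E_\gamma[h]=\mathrm E_0[hS].
\tag{3}
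$$

Indeed, the difference quotient is the $L^2$ inner product of $h(dP_\gamma^{1/2}+dP_0^{1/2})$ and $\gamma^{-1}(dP_\gamma^{1/2}-dP_0^{1/2})$. The first factor is bounded in norm and converges weakly to $2h\,dP_0^{1/2}$. The second converges in norm to $\tfrac12S\,dP_0^{1/2}$.

## Appendix B. Proofs

We use two elementary facts. First, $\mathrm E[\varepsilon\eta^\top]=I$, so $\mathrm E[b\eta_v]$ is the coefficient of $\varepsilon_v$ in a linear form $b$. Under $P_\theta$, Isserlis' formula gives, for all linear forms $a$ and $b$,

$$
\mathrm E[ab\,s_{pv}]=\mathrm E[aX_p]\,\mathrm E[b\eta_v]+\mathrm E[bX_p]\,\mathrm E[a\eta_v].
\tag{4}
$$

Second, the *path matrix* of a bidirected path has unit diagonal, entries $1/3$ on the edges of the path, and zeros elsewhere. It is positive definite. By the cofactor formula, the entry of its inverse that joins the two ends of the path is nonzero.

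Now let $U$ be a side of an open pair, with seed $U_0$, and let $j\in U$. Choose $\Omega_{UU}$ to be the path matrix of a shortest bidirected path in $U$ from $U_0$ to $j$. The path meets $U_0$ only in its first node $i$. If all edge coefficients are nonzero, then

$$
(\Omega_{UU}^{-1}\alpha_U)_j=\alpha_i(\Omega_{UU}^{-1})_{ij}\neq0.
\tag{5}
$$

The same argument applies to $W$, with the unit vector at $w$ in place of $\alpha$.

### Proof of Lemma 3

**Part (i).** The Gaussian scores for $\Omega$ span the same space as the centred products $\eta_i\eta_j$ with $i=j$ or $i\leftrightarrow j$. These $|V|+|B|$ functions are linearly independent, and Isserlis' formula shows that they are orthogonal to $N$. By counting dimensions, they span the orthogonal complement of $N$ among the centred quadratic forms.

Consequently, each $\tilde s_{pv}$ is a linear combination of Gaussian scores, and $\mathcal S$ consists of the centred quadratic forms orthogonal to all Gaussian scores. We also have the orthogonal decomposition

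$$
N=\mathrm{span}\{\tilde s_{pv}:p\to v\}\oplus\mathcal S.
\tag{6}
$$

The first summand lies in the tangent space. It remains to show that the second is orthogonal to it.

Take a submodel with score $S$. By (3), its covariance $\Sigma_\gamma$ has derivative $\mathrm E[XX^\top S]$. Hence $\Omega_\gamma=(I-\beta_\gamma)^\top\Sigma_\gamma(I-\beta_\gamma)$ is differentiable. The Gaussian path with parameters $(\beta_\gamma,\Omega_\gamma)$ has the same covariances, so its score $S'$ satisfies $\mathrm E[XX^\top S']=\mathrm E[XX^\top S]$. Every $\psi\in\mathcal S$ is a quadratic form in $X$. Therefore $\mathrm E[\psi S]=\mathrm E[\psi S']=0$.

**Part (ii).** Stack the scores $s_{pv}$ into $s$ and their projections into $\tilde s$. Since $\phi_\beta$ is an influence function with components in $N$,

$$
\mathrm E[\phi_\beta\tilde s^\top]=\mathrm E[\phi_\beta s^\top]=I.
$$

Both $F$ and the span of the $\tilde s_{pv}$ thus have dimension $|D|$. The efficient influence function is the projection of $\phi_\beta$ onto the tangent space. All claims now follow from (6) and part (i). ∎

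### Proof of Lemma 6

Part (ii) follows from (5). For the other parts, we first show that $\mathrm E[a\xi]\not\equiv0$ if and only if $U$ sees $\xi$, where $\xi$ is an error or an observed variable.

By (2), $\mathrm E[a\varepsilon_k]$ equals $\alpha_k$ for $k\in U$, equals $\alpha_U^\top\Omega_{UU}^{-1}\Omega_{Uk}$ for $k\in\mathrm{sib}(U)$, and vanishes otherwise. By (5), the middle expression is not identically zero. This proves the claim for errors.

For observed variables, the identity $(I-\beta)L=I$ gives

$$
\mathrm E[aX_p]=\Bigl(1_{\{p=u\}}+\sum_{c\in\mathrm{ch}(u)\setminus U_0}\beta_{uc}L_{cp}\Bigr)+\sum_{k\in\mathrm{sib}(U)}\mathrm E[a\varepsilon_k]\,L_{kp}.
$$

The power series of the bracket in $\beta$ has nonnegative coefficients, so its terms do not cancel. The term indexed by $k$ is linear in the parameters $\Omega_{Uk}$, which appear in no other term. Hence the sum is not identically zero exactly when $U$ sees $X_p$. The same statements hold for $b$ and $W$.

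**Part (i).** The sides are unlinked, so $ab\in N$. By (4), it suffices to show that neither side sees $X_p$ when $p$ is a parent of a node $v$ on the other side. Such a parent lies in $K$. The set $K$ is closed under taking ancestors and is disjoint from $\mathrm{sib}(U)\cup\mathrm{sib}(W)$. Thus $p$ is not a descendant of any of these siblings.

Suppose that $v\in U$. Then $p\notin\mathrm{de}(w)$, because $w\notin\mathrm{an}(U)$. So $W$ does not see $X_p$.

Suppose that $v\in W$. If $e$ is not one-sided, the symmetric argument applies. If $e$ is one-sided, the children of $u$ outside $U_0$ lie outside $K$, and $p=u$ would force $v\in U_0$. So $U$ does not see $X_p$.

The value of $\psi_e$ at $(0,I)$ is immediate from (2).

**Part (iii).** Write $m_f=\xi\varepsilon_v$, where $\xi$ is the other factor. It is a combination of errors other than $\varepsilon_v$, with coefficients depending only on $\beta$. Since $\mathrm E[ab]=0$,

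$$
\mathrm E[\psi_em_f]=\mathrm E[a\xi]\,\mathrm E[b\varepsilon_v]+\mathrm E[b\xi]\,\mathrm E[a\varepsilon_v].
$$

At least one product is not identically zero exactly when $e$ interferes with $f$. It remains to exclude cancellation.

If neither product is identically zero, both sides see $\varepsilon_v$. Since the sides are unlinked, $v$ lies outside $U\cup W$. Then $\mathrm E[a\xi]$ and $\mathrm E[b\xi]$ do not involve row $v$ of $\Omega$. The first product is linear in $\Omega_{Wv}$ and the second is linear in $\Omega_{Uv}$. These are disjoint sets of parameters, so the products cannot cancel. ∎

### Proof of Lemma 7

Under the assumptions on $\beta$, we have $L_{kp}>0$ whenever $k\in\mathrm{an}(p)$, and $\alpha_i\neq0$ for all $i\in U_0$. Below, entries of $\Omega$ that are not specified agree with the identity matrix.

**Step 1: a projection formula.** Let $J$ and $Q$ be unlinked, let $k\notin J\cup Q$, and put $Q'=Q\setminus\mathrm{sib}(k)$. Suppose that $\Omega$ is block diagonal, with blocks $J\cup\{k\}$, $Q$ and singletons. Set $\rho=\Omega_{JJ}^{-1}\Omega_{Jk}$ and $C=\Omega_{QQ}^{-1}$. Let $C'$ be $\Omega_{Q'Q'}^{-1}$, padded with zeros to the size of $C$. We claim that, for $p\to v$ with $v\in Q$,

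$$
\tilde s_{pv}[i,j]=L_{ip}C_{jv}+L_{kp}\,\rho_i\,(C_{jv}-C'_{jv}),\qquad i\in J,\ j\in Q.
\tag{7}
$$

The space $N$ is an orthogonal sum, with one summand for each unordered pair of blocks, equal or distinct, that can contain the two indices of a monomial. The summand for $J\cup\{k\}$ and $Q$ is spanned by the $\varepsilon_i\varepsilon_j$ with $(i,j)\in J\times Q$ and the $\varepsilon_k\varepsilon_j$ with $j\in Q'$.

Since $\eta_v=\sum_{j\in Q}C_{jv}\varepsilon_j$, the only terms of $s_{pv}$ that contribute to this summand are $L_{ip}\varepsilon_i\eta_v$ with $i\in J\cup\{k\}$. Those with $i\in J$ already lie in it.

For the remaining term, let $r=\rho^\top\varepsilon_J$ be the regression of $\varepsilon_k$ on $\varepsilon_J$, and let $\eta'=\sum_jC'_{jv}\varepsilon_j$ be the regression of $\eta_v$ on $\varepsilon_{Q'}$. Then

$$
\varepsilon_k\eta_v=\bigl[r(\eta_v-\eta')+\varepsilon_k\eta'\bigr]+(\varepsilon_k-r)(\eta_v-\eta').
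$$

The bracket lies in the summand, and the last term is orthogonal to it. Reading off coefficients proves (7). If there is no node $k$, so that the blocks are $J$, $Q$ and singletons, the same argument gives (7) without its second term.

**Step 2: the children of $u$.** Suppose that $e$ is one-sided. Take $\Omega=I$, $J=\mathrm{ex}(w)$ and $Q=\{w\}$, with no node $k$. For $p\in\mathrm{pa}(w)$, formula (7) and $(I-\beta)L=I$ give

$$
\ell_e(\tilde s_{pw})=1_{\{p=u\}}+\sum_{c\in\mathrm{ch}(u)\setminus\mathrm{ex}(w)}\beta_{uc}L_{cp}.
$$

Suppose that some $c\in U_0$ lies outside $\mathrm{ex}(w)$. Since $\mathrm{an}(u)\subseteq\mathrm{ex}(w)$, the node $c$ is a child of $u$ and an ancestor of $w$. If $c=w$, take $p=u$. Otherwise take $p\in\mathrm{pa}(w)\cap\mathrm{de}(c)$. In both cases the display is positive, and the lemma follows.

We may therefore assume that $U_0\subseteq\mathrm{ex}(w)$ when $e$ is one-sided. For every type of pair, $U_0$ and $\{w\}$ are now unlinked.

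In the remaining steps, $v\in K$ and $\Omega$ has nonzero off-diagonal entries only inside $K$. Then $s_{pv}$ is a function of $\varepsilon_K$, and the orthogonal sum in Step 1 shows that $\tilde s_{pv}[c,w]=0$ for $c\notin K$. Hence

$$
\ell_e(\tilde s_{pv})=\sum_{i\in U_0}\alpha_i\,\tilde s_{pv}[i,w].
\tag{8}
$$

**Step 3: the case $w\in U$.** Let $j_0\leftrightarrow j_1\leftrightarrow\dots\leftrightarrow j_m=w$ be a shortest bidirected path in $K$ from $U_0$ to $w$. Then $m\ge2$. Put $k=j_1$ and $T=\{j_2,\dots,j_m\}$. By minimality, $U_0$ and $T$ are unlinked, $k\notin U_0\cup T$, and $j_2$ is the only sibling of $k$ in $T$.

Let $\Omega_{TT}$ be the path matrix of $j_2\leftrightarrow\dots\leftrightarrow j_m$, and put $M=\Omega_{TT}^{-1}$. Then $M_{wj_2}\neq0$. Since $k\in K\setminus\{u,w\}$, the node $k$ is an ancestor of a parent of $w$ or of a parent of $u$.

Suppose first that $k\in\mathrm{an}(p)$ for some $p\in\mathrm{pa}(w)$. Set $\Omega_{j_0k}=t$, and apply (7) with $J=U_0$, $Q=T$ and $v=w$. The vector $\rho$ equals $t$ at $j_0$ and vanishes elsewhere. Since $Q'=T\setminus\{j_2\}$, block inversion gives $C_{ww}-C'_{ww}=M_{wj_2}^2/M_{j_2j_2}$. This also holds when $j_2=w$. Thus (8) is an affine function of $t$ with slope

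$$
\alpha_{j_0}L_{kp}\,M_{wj_2}^2/M_{j_2j_2}\neq0.
$$

Suppose instead that $k$ is an ancestor of a parent of $u$. The node $j_0$ is $u$ or a child of $u$, so $k\in\mathrm{an}(p)$ for some $p\in\mathrm{pa}(j_0)$. Set $\Omega_{j_2k}=t$, and apply (7) with $J=T$, $Q=U_0$ and $v=j_0$. Here $C=I$ and $\rho_w=tM_{wj_2}$. Column $j_0$ of $C'$ vanishes, because $j_0\notin Q'$. Thus (8) is affine in $t$ with slope

$$
\alpha_{j_0}L_{kp}\,M_{wj_2}\neq0.
$$

In either case, some small $t$ keeps $\Omega$ positive definite and makes (8) nonzero.

**Step 4: the case $w\notin U$.** The sides are now unlinked. Since $e$ is essential, either $w\in\mathrm{an}(U)$, or $e$ is not one-sided and $u\in\mathrm{an}(W)$. In the second case we exchange the names of $u$ and $w$, which does not change $\ell_e$.

There is then an edge $p\to v$ with $v\in U$ and $w\in\mathrm{an}(p)$. Apply (7) with $J=\{w\}$, $Q=U$ and no node $k$. By (8),

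$$
\ell_e(\tilde s_{pv})=L_{wp}\,(\Omega_{UU}^{-1}\alpha_U)_v.
$$

By (5), this is nonzero for a suitable $\Omega_{UU}$. ∎

### Proof of Theorem 8

We identify elements of $N$ with their coefficient vectors in $\mathbb R^O$. The vectors $m_f$ depend only on $\beta$. The vectors $m_f$, $\psi_e$ and $\tilde s_{pv}$ are rational in $\theta$ and have no poles on $\Theta$. For $\tilde s_{pv}$ this holds because the Gram matrix of the monomials spanning $N$ is positive definite.

**(c) implies (b).** There are $|O|-|D|$ redundant pairs. By Lemma 6(i), their functions $\psi_e$ lie in $\mathcal S$ and are linearly independent at $(0,I)$. They are therefore linearly independent almost everywhere. By Lemma 3(ii), they span $\mathcal S$ for almost every $\theta\in\Theta_{\mathcal Y}$. By Lemma 6(iii), they are orthogonal to $F$. Lemma 3(ii) gives (b).

**(b) implies (a).** Fix an edge $p\to v$. Form the matrix whose columns are $\tilde s_{pv}$ and the $|D|$ witness moments. By Lemma 3(ii), its minors of order $|D|+1$ vanish on a set of positive measure. Being rational, they vanish on all of $\Theta$. Hence

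$$
\tilde s_{pv}\in F\quad\text{at every }\theta\in\Theta\text{ where the witness moments are linearly independent.}
\tag{9}
$$

This includes all of $\Theta_{\mathcal Y}$, which proves (a).

**(a) implies (c).** Statement (a) implies (b), so (9) is available. Moreover, $F\perp\mathcal S$ on the dense set $\Theta_{\mathcal Y}$. By Lemma 6, no redundant pair interferes with a witness pair. A redundant pair interferes with itself, so every witness pair is essential. It remains to show that every other open pair is redundant.

Let $\{i,j\}$ be a null pair. The parents of $j$ lie in $\mathrm{ex}(i)$, so they are uncorrelated with $\varepsilon_i$. The same holds with $i$ and $j$ exchanged. By (4), $\varepsilon_i\varepsilon_j\in\mathcal S$. Thus $\mathrm E[\varepsilon_i\varepsilon_jm_f]$ vanishes identically for each witness pair $f$, and evaluating at $\Omega=I$ gives $m_f[i,j]=0$.

So witness moments have no null monomials. In particular, if a witness pair is one-sided with head $v$, then every monomial of its moment is indexed by a one-sided pair with head $v$.

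Now let $e=\{u,w\}$ be an open pair that is not a witness pair. We claim that $\ell_e(m_f)=0$ for every witness pair $f$.

- If $e$ is null, this was just shown.
- If $e$ is two-sided, its monomial appears in no moment other than $m_e$.
- If $e$ is one-sided, then $\ell_e$ reads only pairs that are null or have head $w$. So only one-sided pairs $f=\{y,w\}$ with head $w$ can contribute. For these, $y\neq u$, and $L_{cy}=0$ whenever $c\notin\mathrm{ex}(w)$. Hence

$$
\ell_e(m_f)=L_{uy}-\sum_{c\in\mathrm{ch}(u)}\beta_{uc}L_{cy}=[(I-\beta)L]_{uy}=0.
$$

At $\beta=0$ the witness moments are distinct monomials. We can therefore fix a small $\beta$ that is positive on $D$ and keeps them linearly independent. By (9) and the claim, $\ell_e(\tilde s_{pv})=0$ for every edge $p\to v$ and every $\Omega$. Lemma 7 shows that $e$ is redundant. ∎

### Proof of Corollary 9

**Criterion.** Every witness family has exactly $|D|$ witness pairs. Conditions 1–3 thus say that some family satisfies Theorem 8(c). If none does, each of the finitely many families is efficient only on a null set of parameters.

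**Uniqueness.** Orient each witness pair from the witness to the node it serves. Two families with the same witness pairs agree on the one-sided pairs. On the two-sided pairs, they give acyclic orientations with the same in-degrees. In either orientation, the pairs on which they disagree form a digraph in which each node has equal in-degree and out-degree. If this digraph had an edge, it would contain a directed cycle. So the families coincide.

**Algorithm.** For each open pair, the sides and the variables they see are found by a bounded number of graph searches. Conditions 1 and 2 can therefore be checked in time $O(|V|^4)$.

For condition 3, we use the following result of Foygel et al. (2012, Section 6). Given a node $v$ and a set of allowed non-siblings, one maximum flow computation, in time $O(|V|^3)$, finds an allowed set $Y_v$ with properties 1 and 2 of Definition 2 or shows that there is none.

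Start with no node solved. For an unsolved node $v$, allow $y$ if $\{y,v\}$ is essential and $y$ is solved or lies in $\mathrm{ex}(v)$. Declare $v$ solved if an allowed witness set exists, and repeat until nothing changes. This requires $O(|V|^2)$ flow computations.

If all nodes are solved, we have the required family. Conversely, suppose that such a family exists but some node remains unsolved. The first unsolved node in the order of that family has all its witnesses allowed, which is a contradiction. ∎

### Proof of Corollary 10

Apply Theorem 8(a) and Lemma 3(i) at the parameter $(\hat\beta,\hat\Omega)$. As a polynomial in $X$, each witness moment at $\hat\beta$ is a linear combination of the Gaussian scores at this parameter. Their sample means vanish at a stationary point. Hence $\hat\beta$ solves all the sample HTC equations. By induction along $\prec$, these equations have only one solution when the $\hat A_v$ are invertible. ∎

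### Proof of Theorem 12

Let $P\in\mathcal M_G$ have parameter $\theta\in\Theta_{\mathcal Y}$. We regard $F$ and $\mathcal S$ as spaces of polynomials in $X$ determined by $\theta$.

**The competing influence functions.** Let $g_0$ be the HTC map and let $g$ define another covariance-based estimator. The derivative of a component of $g-g_0$ has the form $\dot\Sigma\mapsto\mathrm{tr}(C\dot\Sigma)$, and it vanishes on all partial derivatives of $\Sigma(\theta)$. By the delta method, the influence functions differ in this component by $\psi=\mathrm{tr}(C(XX^\top-\Sigma))$. By (3), $\psi$ is orthogonal under $P_\theta$ to all Gaussian scores. Hence $\psi\in\mathcal S$.

Conversely, let $\psi=\varepsilon^\top H\varepsilon\in\mathcal S$, where $H$ is symmetric and supported on the open pairs. Add to one component of $g_0$ the function

$$
\Sigma\mapsto\mathrm{tr}\bigl(H(I-g_0(\Sigma))^\top\Sigma\,(I-g_0(\Sigma))\bigr).
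$$

It vanishes on the model. Its partial derivative with respect to the entry $(p,v)$ of $g_0$ is $-\mathrm E_{P_\theta}[\psi s_{pv}]=0$, by (4). So it changes the influence function by exactly $\psi$.

It follows that the HTC estimator is covariance-optimal at $P$ if and only if $\mathrm E_P[m_f\psi]=0$ for all witness pairs $f$ and all $\psi\in\mathcal S$. With $\kappa$ denoting the fourth cumulants of $\varepsilon$ under $P$,

$$
\mathrm E_P[m_f\psi]=\mathrm E_{P_\theta}[m_f\psi]+\sum_{\{k,v\}\in O}\ \sum_{\{i,j\}\in O}m_f[k,v]\,\psi[i,j]\,\kappa_{ijkv}.
\tag{10}
$$

By the connected set Markov property, $\kappa_{ijkv}=0$ unless $\{i,j,k,v\}$ is connected in $(V,B)$.

**Sufficiency.** Under (c), the first term of (10) vanishes. As shown in the proof of Theorem 8, the $\psi_e$ span $\mathcal S$ for almost every $\theta$. For those $\theta$, every $\psi\in\mathcal S$ has $\psi[i,j]=0$ unless $i$ and $j$ lie on opposite sides of a redundant pair.

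On $\Theta_{\mathcal Y}$, the space $\mathcal S$ is the kernel of a continuous matrix of constant rank. The support restriction therefore extends to all of $\Theta_{\mathcal Y}$. Under (d), every term of the double sum in (10) is then zero.

**Necessity.** Optimality at the Gaussian laws means that $F\perp\mathcal S$, which gives (c). Suppose that $i,j,k,v$ violate (d), with redundant pair $e$ and essential pair $f$. Both $\{i,j\}$ and $\{k,v\}$ are open pairs. A node common to them would be isolated in $\{i,j,k,v\}$, so the four nodes are distinct. They have no other partition into two open pairs, since two such partitions would disconnect them.

By Lemma 6(ii), we can choose $\theta\in\Theta_{\mathcal Y}$ with $\psi_e[i,j]\,m_f[k,v]\neq0$. Let $\zeta_i,\zeta_j,\zeta_k$ be independent uniform signs, put $\zeta_v=\zeta_i\zeta_j\zeta_k$, and let the other coordinates of $\zeta$ be zero. Any three of the four signs are independent, and the four nodes cannot be split into two nonempty unlinked sets. Hence $\zeta$ has the connected set Markov property.

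For small $t\neq0$, let $\varepsilon=\varepsilon'+t\zeta$, where $\varepsilon'$ is an independent centred Gaussian vector with covariance $\Omega-t^2\mathrm{Cov}(\zeta)$. This defines a law $P\in\mathcal M_G$ with parameter $\theta$. Up to permutation, the only nonzero fourth cumulant whose indices are not all equal is $\kappa_{ijkv}=t^4$.

Every monomial of $m_f$ contains $\varepsilon_v$, so $m_f[i,j]=0$. Formula (10) therefore gives

$$
\mathrm E_P[m_f\psi_e]=t^4\,m_f[k,v]\,\psi_e[i,j]\neq0.
$$

The estimator is not covariance-optimal at $P$. ∎

### Proof of Proposition 13

Let $v$ be a node that has parents and only external witnesses. The first node with parents in the order $\prec$ is such a node, because every internal witness has a parent. Fix $y\in Y_v$. If $\phi_{\beta_v}$ is efficient, then $X_y\varepsilon_v$ lies in the tangent space, by (1).

For small $t\neq0$, take Gaussian errors whose covariance is $\Omega$ with $\Omega_{vv}$ reduced by $t^2$. Add to the error at $v$ an independent uniform sign multiplied by $t$. The resulting law lies in $\mathcal M_G$ and has parameter $\theta$.

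The characteristic function $\chi$ of $\varepsilon_v$ is real and not Gaussian. Hence $\chi'(\lambda)\neq-\Omega_{vv}\lambda\chi(\lambda)$ for some $\lambda$. The function $g(x)=\sin(\lambda x)-\lambda\chi(\lambda)x$ then satisfies

$$
\mathrm E[g'(\varepsilon_v)]=0,\qquad \mathrm E[\varepsilon_vg(\varepsilon_v)]\neq0.
$$

Put $h_\beta=X_y\,g(X_v-\beta_v^\top X_{\mathrm{pa}(v)})$. Since $y\in\mathrm{ex}(v)$, the centred variable $X_y$ is independent of $\varepsilon_v$ throughout $\mathcal M_G$. Thus $\mathrm E_\gamma[h_{\beta_\gamma}]=0$ along every submodel. Both $g'$ and $g''$ are bounded, so a Taylor expansion and (3) give

$$
\mathrm E[h_\beta S]=\sum_{p\in\mathrm{pa}(v)}\dot\beta_{pv}\,\mathrm E[X_yX_p\,g'(\varepsilon_v)].
$$

Write $X_p=cX_y+R$, with $R$ uncorrelated with $X_y$. At our law, $X_y$ is a combination of the Gaussian errors alone. The pair $(R,\varepsilon_v)$ is a function of the sign and of Gaussian variables uncorrelated with $X_y$, so it is independent of $X_y$. Hence

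$$
\mathrm E[X_yX_p\,g'(\varepsilon_v)]=c\,\mathrm E[X_y^2]\,\mathrm E[g'(\varepsilon_v)]=0.
$$

So $h_\beta$ is orthogonal to the tangent space. But $\mathrm E[h_\beta X_y\varepsilon_v]=\mathrm E[X_y^2]\,\mathrm E[\varepsilon_vg(\varepsilon_v)]\neq0$. Therefore $X_y\varepsilon_v$ is not in the tangent space. ∎

### Proof of Proposition 14

Add the nodes $p_1,\dots,p_r,y,q,v$ to the vertices of $H$. The directed edges are $q\to v$ and $p_l\to i$ for all $l\le r$ and $i\in V(H)$. The open pairs are $\{y,v\}$ and the edges of $H$. All other pairs are siblings.

The only witness for $v$ is $y$. It is external, and $\phi_{\beta_v}=\varepsilon_y\varepsilon_v/\Omega_{yq}$ whenever $\Omega_{yq}\neq0$. Put $x_j=(\Omega_{jp_l})_{l\le r}$. By (4), an element $\psi\in N$ lies in $\mathcal S$ if and only if

$$
\psi[y,v]=0\qquad\text{and}\qquad\sum_{j:\,\{i,j\}\in E(H)}\psi[i,j]\,x_j=0\quad\text{for all }i\in V(H).
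$$

If $H$ is $r$-independent, then $\mathcal S=\{0\}$ almost everywhere, and Lemma 3(i) gives efficiency.

Otherwise, the linear system is rank deficient for all vectors $x_j$, so $\mathcal S$ contains some $\psi\neq0$. For this element,

$$
\mathrm E[\varepsilon_y\varepsilon_v\psi]=\sum_{\{i,j\}\in E(H)}\psi[i,j]\,(\Omega_{yi}\Omega_{vj}+\Omega_{yj}\Omega_{vi}).
$$

The parameters $\Omega_{yi}$ and $\Omega_{vj}$ do not enter the equations for $\psi$. The display is therefore nonzero for almost all of their values. By Lemma 3(i) and Fubini's theorem, $\phi_{\beta_v}$ is inefficient at almost every Gaussian law. ∎
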